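# The Cost of Breaking $M$-wise Data into Pairs for Top-$K$ Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study top-$K$ ranking from $M$-wise Plackett-Luce samples when each sample is first broken into a few pairwise comparisons. Jang, Kim, Suh and Oh showed that $M$ pairs along a random cycle, followed by Rank Centrality, attain the optimal sample size $n\log n/(M\Delta^2)$, up to a factor that depends on the dynamic range $\kappa$ of the scores. We determine how small this factor can be made. We consider $2\le\kappa\le M$, consistent breakings that select pairs by their positions in the sample, and random hypergraphs whose degree is large compared with $\log n$.

A random cycle, redrawn for each sample, loses a factor $\Theta(\kappa)$. The best unweighted breaking with $M$ pairs on average loses $\Theta(\kappa^{1/3})$. We find the optimal unweighted loss, up to numerical constants, for every budget of at least one pair. It is bounded only if $M\kappa^{1/2+\Omega(1)}$ pairs are kept. In contrast, a weighted random tree of $M-1$ pairs loses only a numerical constant.

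The lower bounds are for fixed $M$, $K\le\sqrt n$ and large $n$. They hold for Rank Centrality and, on the complete hypergraph with many repetitions, for every smooth, label-symmetric solver that is exact on noiseless pairwise data. The upper bounds hold for all $K$, once $n$ and the ratio of the degree to $\log n$ exceed a fixed power of $M$.

## 1 Introduction

Reviewers, crowd workers and multiplayer games often produce orderings of many items at once, whereas many aggregation algorithms take pairwise comparisons as input. The usual bridge is *sample breaking*: some pairs are extracted from each ordering, pooled, and passed to a pairwise solver. An ordering of $M$ items contains $\binom M2$ pairs, so one would like to keep far fewer.

Jang, Kim, Suh and Oh [1] studied this pipeline under the Plackett-Luce (PL) model. For $n$ items and a gap $\Delta$ between the $K$-th and $(K+1)$-th scores, they showed that order $n\log n/(M\Delta^2)$ samples are necessary to identify the top $K$. On dense hypergraphs they attained this order by keeping the $M$ pairs of a random cycle and running Rank Centrality [3].

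Their analysis treats the dynamic range $\kappa=w_{\max}/w_{\min}$ as a constant. However, when a few strong items face many weak ones, a random pair involving a strong item is almost always won by it. The rare informative pairs lie near the top of the ordering, and a breaking could look for them there. We ask how much this can improve the result of [1].

**Main contributions.** We call the factor that multiplies $n\log n/(M\Delta^2)$ in the required sample size the *loss*. For consistent position-based breakings and $2\le\kappa\le M$, we obtain the following worst-case losses of Rank Centrality.

| Breaking | Pairs per sample | Loss |
|---|---|---|
| Random cycle, or best symmetric choice made without seeing the ordering | $M$ | $\Theta(\kappa)$ |
| Best unweighted breaking | $M$ on average | $\Theta(\kappa^{1/3})$ |
| Weighted random tree | $M-1$ | $\Theta(1)$ |

Our main result is the lower bound in the second row, together with its extension to every budget. It follows from writing the solver's sensitivity as a Laplace transform in the score ratio. A power-law breaking matches it for every budget of at least one pair. The third row meets the information-theoretic limit with a constant free of $\kappa$ and $M$, and its breaking needs no knowledge of $\kappa$.

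The lower bounds assume fixed $M$, $K\le\sqrt n$, and expected degree $d$ with $d/\log n\to\infty$. On the complete hypergraph with many repetitions, they extend to a class of solvers that includes pairwise maximum likelihood and least squares. The upper bounds assume $n\ge M^c$ and $d\ge M^c\log n$ for a numerical constant $c$.

**Related work.** Chen and Suh [2] found the pairwise limit for top-$K$ ranking. Chen, Fan, Ma and Wang [9] showed that Rank Centrality attains it on sparse graphs when $\kappa$ is bounded, and we adapt their leave-one-out argument. Chen, Gao and Zhang [10] obtained sharp pairwise thresholds. Like their lower bound for the spectral method, ours uses many items near the decision boundary. First-order expansions of spectral estimates appear in [11, 12], and Yang and Ma [14] give entrywise bounds on general pairwise designs.

For multiway data, Maystre and Grossglauser [13] and Fan, Lou, Wang and Yu [12] show that reweighted spectral methods match maximum likelihood. Applied to full orderings, these methods use all $\binom M2$ pairs and weights estimated from the data.

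Consistent breakings were characterized by Azari Soufiani et al. [4] and, with weights, by Zhao and Xia [5]. Our Lemma 1 is a version of their characterization. Hajek, Oh and Xu [6] analyzed full breaking and breaking into disjoint random pairs. Khetan and Oh [7] showed that weighting the pairs improves $\ell_2$ accuracy, and in [8] traded computation for accuracy through higher-order breakings. To our knowledge, no earlier work determines the optimal tradeoff between the number of pairs kept and the dynamic range.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Throughout, $M\ge3$ and $2\le\kappa\le M$.

**Comparison model and assumptions.** We use the sampling model of [1].

*Preference scores.* The scores satisfy $1\ge w_1\ge\dots\ge w_n\ge1/\kappa$, and $\Delta:=w_K-w_{K+1}>0$. This indexing is not known to the algorithm.

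*Comparison model.* Each $M$-subset of $[n]$ is a hyperedge of $\mathcal G$ independently with probability $p$, and each hyperedge yields $L$ independent samples. The expected degree and expected sample size are
$$d:=\binom{n-1}{M-1}p,\qquad N:=\binom nM pL=\frac{ndL}{M}.$$

*$M$-wise comparisons.* In a sample, item $i$ receives an independent exponential clock $T_i$ of rate $w_i$. The items are listed in increasing order of their clocks. This is the PL model. We write $\sigma(r)$ for the item in position $r$, and $i\succ j$ if $T_i<T_j$.

*Sample breaking.* A *breaking* is the law of a bounded nonnegative random array $(X_{rs})_{1\le r<s\le M}$ that is not almost surely zero. Each sample $\sigma$ gets a fresh copy of $X$, independent of $\sigma$, and credits $\sigma(r)$ with a win of weight $X_{rs}$ over $\sigma(s)$. Let $y_{ij}$ be the total weight of the wins of $i$ over $j$, divided by $dL$. A breaking

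- has *budget* $\beta$ if the expected number of nonzero $X_{rs}$ is at most $\beta M$ (we always take $\beta\ge1/M$);
- is *unweighted* if every $X_{rs}$ lies in $\{0,1\}$;
- is *oblivious* if $\mathbb P(X_{rs}>0)$ is the same for all $r<s$, as happens when pairs of items are chosen symmetrically without seeing the ordering;
- is *consistent* if, on every hyperedge and for all positive scores, the expected weights $\mu_{ij}$ of wins of $i$ over $j$ satisfy $\mu_{ij}w_j=\mu_{ji}w_i$.

**Lemma 1** (cf. [4, 5]). *A breaking is consistent if and only if $\mathbb EX_{rs}=q_r$ for all $s>r$, for some numbers $q_1,\dots,q_{M-1}$.*

*Pairwise solvers.* A solver maps $y$ to a vector $\psi(y)\in\mathbb R^n$ and returns its $K$ largest coordinates. We call it *regular* if it commutes with relabelling the items and has the following property. Whenever $y$ has positive entries and $y_{ij}w_j=y_{ji}w_i$ for all $i\ne j$ and some positive $w$, the map $\psi$ is differentiable at $y$ and $\psi(y)=w/\sum_iw_i$. Rank Centrality, Bradley-Terry maximum likelihood and least squares on log-odds are regular.

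**Performance metric and goal.** Let $P_e$ be the probability that the returned set is not $[K]$, and put
$$N_0:=\frac{n\log n}{M\Delta^2}.$$
By Theorem 1 of [1], every scheme has worst-case error at least $1/4$ when $N\le c_0N_0$, even if it sees the full orderings. The hard instances there use only the scores $1$ and $1-\Delta$. Hence for $\Delta\le1/2$ the bound applies to every $\kappa\ge2$, with a numerical $c_0$. Our goal is to find how large the loss $N/N_0$ must be after breaking.

## 3 Main Results

The optimal loss of an unweighted breaking is described by
$$\rho(\kappa,\beta):=\min\left\{t\ge\max(1,1/\beta):\ \beta^2t^3\ge\kappa^{1+1/t}\right\}.\tag{1}$$
In particular, $\kappa^{1/3}\le\rho(\kappa,1)\le2\kappa^{1/3}$. For large $\kappa$, solving (1) gives the following orders.

| Budget $\beta$ | Order of $\rho(\kappa,\beta)$ |
|---|---|
| $\beta\le1/\kappa$ | $1/\beta$ |
| $1/\kappa\le\beta\le\sqrt\kappa/(\log\kappa)^{3/2}$ | $(\kappa/\beta^2)^{1/3}$ |
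| $\beta=\sqrt\kappa$ | $\log\kappa/\log\log\kappa$ |
| $\beta=\kappa^{1/2+\delta}$, with $\delta\in(0,1/2]$ fixed | $1/\delta$ |

We begin with the *necessary* condition.

**Theorem 1.** *Fix $M$, $\kappa$ and a consistent breaking with budget $\beta$. Assume one of the following.*

- *Its nonzero weights lie in $[1,\nu]$, and $\Gamma:=\rho(\kappa,\nu\beta)$. Unweighted breakings have $\nu=1$.*
- *It is oblivious, and $\Gamma:=\kappa/\beta$.*

*Let $K\le\sqrt n$ and*
$$N\le\frac{\Gamma}{48}\,\frac{n\log n}{M\Delta^2}.\tag{2}$$

*(a) If $n\to\infty$ and $d/\log n\to\infty$, there are score vectors with gap $\Delta$ on which Rank Centrality has $P_e\to1$.*

*(b) For each $\delta>0$ there is an $n_0$ such that the following holds for every $n\ge n_0$ and every regular solver. If $p=1$ and $L$ is sufficiently large, then $P_e\ge1-\delta$ on some score vector with gap $\Delta$.*

The *sufficient* condition uses three breakings, defined in Section 3.1.

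**Theorem 2.** *There is a numerical constant $c$ such that the following holds when $n\ge M^c$ and $d\ge M^c\log n$. Let*

- *$\Gamma:=1872\,\rho(\kappa,\beta)$ for the power-law breaking, which is unweighted and has budget $\beta$;*
- *$\Gamma:=14$ for the tree breaking, which keeps $M-1$ weighted pairs;*
- *$\Gamma:=4\kappa$ for the cycle breaking.*

*For every $K$ and every score vector with gap $\Delta$, Rank Centrality has $P_e\le1/n$ if*
$$N>36\,\Gamma\,\frac{n\log n}{M\Delta^2}.\tag{3}$$

Thus the optimal unweighted loss is $\rho(\kappa,\beta)$, up to numerical constants. The proofs are in the supplementary material.

### 3.1 Algorithm description

---

**Algorithm 1** Sample breaking and Rank Centrality

**Input** the $M$-wise samples.

**Convert** each sample with one of the following breakings.

1. *Power law.* Put $\rho=\rho(\kappa,\beta)$ and $k_0=\lceil(M-1)/\kappa\rceil$. Keep each pair of positions $r<s$ independently, with weight one, with probability
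$$q_r=\frac1{3\rho k_0}\times\begin{cases}1,&r\le k_0,\\ \rho^{-1/2}(r/k_0)^{-(1-1/\rho)/2},&r>k_0.\end{cases}\tag{4}$$
2. *Tree.* Independently for each $s=2,\dots,M$, choose $r$ uniformly from $[s-1]$ and keep $(r,s)$ with weight $s-1$.
3. *Cycle.* Keep the $M$ edges of a uniformly random Hamilton cycle, with weight one.

**Compute** the matrix $Q$ given by $(Qv)_i=\sum_{j\ne i}(y_{ij}v_j-y_{ji}v_i)$.

**Output** the $K$ largest coordinates of a nonzero vector $\hat w\ge0$ with $Q\hat w=0$.

---

The vector $\hat w$ is proportional to the stationary distribution of the Rank Centrality chain. In the analysis we scale it so that $\sum_i\hat w_i=\sum_iw_i$.

All three breakings are consistent by Lemma 1. The tree is a random recursive tree with inverse-probability weights [15]. It has $q_r=1$, so it is an unbiased estimate of full breaking. In [1] one cycle is reused for the $L$ samples of a hyperedge, whereas we redraw it. The two versions coincide when $L=1$, a case covered by Theorems 1(a) and 2.

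### 3.2 Proof outline

Take one broken sample on a uniformly random $M$-set containing $i$. Let $\ell_i$ be the total weight of the losses of $i$. Let $U_i$ be the sum, over the wins of $i$, of the weight times the loser's score, minus $w_i\ell_i$. By consistency, $U_i$ has mean zero on every $M$-set. Define
$$a_i:=\mathbb E\ell_i,\qquad V_i:=\mathbb EU_i^2,\qquad\gamma_i:=V_i/a_i^2,$$
and
$$\xi:=Qw,\qquad\tau:=\sqrt{\frac{\log n}{dL}},\qquad\varepsilon:=\sqrt{\frac{\log n}d}+\frac1{\sqrt n}.$$
Note that $N/N_0=\Delta^2/\tau^2$. The next theorem shows that $\gamma_i$ governs the error at item $i$.

**Theorem 3.** *Consider a consistent breaking. Let $A\ge M$ satisfy $X_{rs}\le A$ for all $r<s$ and $\mathbb Ey_{ij}\ge1/(An)$ for all $i\ne j$. There is a numerical $c_1$ such that, if $A^{c_1}\varepsilon\le1$, then with probability at least $1-n^{-8}$ the vector $\hat w$ is unique and, for all $i$,*
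$$\left|\hat w_i-w_i-\frac{\xi_i}{a_i}\right|\le A^{c_1}\varepsilon\tau,\qquad\left|dL\operatorname{Var}\Big(\frac{\xi_i}{a_i}\,\Big|\,\mathcal G\Big)-\gamma_i\right|\le A^{c_1}\varepsilon.\tag{5}$$

What remains is an extremal problem about a single sample. Its achievability side is as follows.

**Theorem 4.** *The power-law breaking has budget $\beta$. For each breaking in Theorem 2, every score vector and every $i$, we have $\gamma_i\le\Gamma$.*

For the converse, let one item of score $1$ face $M-1$ opponents of score $1/B$. Write $a(B)$, $V(B)$ and $\gamma(B)$ for the quantities of that item.

**Lemma 2.** *In either case of Theorem 1, some $B\in(1,\kappa]$ has $\gamma(B)\ge\Gamma/12$.*

The key step is to find one function $\lambda$, determined by the breaking, such that for all $B$,
$$a(B)=\int_0^\infty\lambda(x)e^{-Bx}dx,\qquad V(B)\ge\frac1B\int_0^\infty\lambda(x)^2e^{-Bx}dx.$$
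Accuracy at $B=\kappa$ forces $\lambda$ to be large near zero, and this inflates the variance at $B=1$. Hilbert's inequality accounts for the intermediate values of $B$ and produces the exponent $1/t$ in (1).

### 3.3 Discussion

*Intuition for the exponent $1/3$:* Take $\beta=1$ and aim for a loss $\Gamma$. An item $\kappa$ times stronger than its opponents usually lands in the first $M/\kappa$ positions. To record a loss for it with probability $1/\Gamma$, we need $q_r\approx\kappa/(M\Gamma)$ there. Consistency then gives each of these positions about $\kappa/\Gamma$ wins. If instead all scores are equal, an item lands there by luck with probability $1/\kappa$, which adds $\kappa/\Gamma^2$ to its variance. Hence $\kappa/\Gamma^2\lesssim\Gamma$.

*The role of weights:* Consistency constrains only the expected weight of a pair. The tree exploits this by keeping pairs near the top often, with small weights, and the remaining pairs rarely, with large weights. Large weights cannot be avoided. By Theorem 1, bounded loss with $O(M)$ pairs requires $\nu\ge\kappa^{1/2+\Omega(1)}$.

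*Density:* The sufficient condition in [1] requires $d\gtrsim(M-1)\big(\binom{n-1}{M-1}\log n\big)^{1/2}$. Theorem 2 requires $d\ge M^c\log n$. Under either condition, the threshold on $N$ is the binding constraint only when $\Delta$ is small.

*Scope:* Theorem 1 concerns position-based breakings followed by a pairwise solver. It is not a bound for arbitrary decoders, which could also use how often each pair was kept. We do not determine the loss for $\kappa>M$.

## 4 Conclusion

In the regime studied here, the $M$-pair breaking of [1] can be improved from a loss of order $\kappa$ to order $\kappa^{1/3}$, and no further without weights. With weights, $M-1$ pairs reach the minimax limit up to a numerical constant.

## References

[1] M. Jang, S. Kim, C. Suh, S. Oh. Optimal sample complexity of $M$-wise data for top-$K$ ranking. NIPS, 2017.

[2] Y. Chen, C. Suh. Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. ICML, 2015.

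[3] S. Negahban, S. Oh, D. Shah. Rank Centrality: Ranking from pairwise comparisons. *Operations Research*, 2017.

[4] H. Azari Soufiani, W. Chen, D. Parkes, L. Xia. Generalized method-of-moments for rank aggregation. NIPS, 2013.

[5] Z. Zhao, L. Xia. Composite marginal likelihood methods for random utility models. ICML, 2018.

[6] B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. NIPS, 2014.

[7] A. Khetan, S. Oh. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 2016.

[8] A. Khetan, S. Oh. Computational and statistical tradeoffs in learning to rank. NIPS, 2016.

[9] Y. Chen, J. Fan, C. Ma, K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Annals of Statistics*, 2019.

[10] P. Chen, C. Gao, A. Y. Zhang. Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. *Annals of Statistics*, 2022.

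[11] C. Gao, Y. Shen, A. Y. Zhang. Uncertainty quantification in the Bradley-Terry-Luce model. *Information and Inference*, 2023.

[12] J. Fan, Z. Lou, W. Wang, M. Yu. Spectral ranking inferences based on general multiway comparisons. arXiv:2308.02918.

[13] L. Maystre, M. Grossglauser. Fast and accurate inference of Plackett-Luce models. NIPS, 2015.

[14] Y. Yang, C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

[15] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[17] W. Stout. *Almost Sure Convergence*. Academic Press, 1974.

[18] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1952.

---

# Supplementary Material

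## Organization of Proofs

Section A derives Theorem 2 from Theorems 3 and 4, which are proved in Sections B and C. Section D proves Lemma 2 and Theorem 1. Section E proves Lemma 1 and states the standard inequalities we use.

In Sections A and B, $C$ denotes a quantity bounded by a numerical power of $A$, which may change from line to line. By taking $c$ and $c_1$ large, we may assume $C\sqrt\varepsilon\le1/2$ for each $C$ that occurs.

## A Proof of Theorem 2

Since $\beta\ge1/M$, the value $t=M^2$ is feasible in (1), so $\rho\le M^2$. Hence all three breakings have $X_{rs}\le M$ and $q_1\ge1/(3M^3)$. A random $M$-set containing $i$ contains $j$ with probability $(M-1)/(n-1)$, and $i$ comes first with probability at least $1/(\kappa M)$. Thus $\mathbb Ey_{ij}\ge q_1/(2\kappa n)$, and Theorem 3 applies with $A=6M^4$.

Given $\mathcal G$, the variable $\xi_i/a_i$ is a sum of independent centered terms bounded by $C/(dL)$. Bernstein's inequality, (5) and Theorem 4 give, with probability at least $1-1/n$,
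$$\|\hat w-w\|_\infty\le\sqrt{6(\Gamma+C\varepsilon)}\,\tau+C\tau^2+C\varepsilon\tau\le3\sqrt\Gamma\,\tau.$$
Here we used $\tau\le\varepsilon$ and $\Gamma\ge1$. Condition (3) says that $\Delta>6\sqrt\Gamma\,\tau$, so $\hat w_i>\hat w_j$ whenever $i\le K<j$. ∎

## B Proof of Theorem 3

**Outline:** We first show that $Q$ is well conditioned on vectors with zero sum. We then use the leave-one-out method of [9] to control each row of the stationarity equation.

> **Proof dependencies:** Theorem 3 ⟵ (6)–(10) ⟵ matrix Bernstein inequality.

Write $Q=\sum_IQ_I$, where $Q_I$ is the contribution of the $M$-set $I$ and is zero if $I$ is not a hyperedge. The $Q_I$ are independent and have zero column sums. Put
$$\bar Q:=\mathbb EQ,\qquad Z:=Q-\bar Q,\qquad Z^{(i)}:=\sum_{I\ni i}(Q_I-\mathbb EQ_I).$$
Consistency gives $(\mathbb EQ_I)w=0$, so $\xi=Zw$. The matrices $Z$ and $Z^{(i)}$ have the same $i$-th row.

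The matrix $Q-Z^{(i)}$ generates an irreducible Markov chain, because its off-diagonal entries in row $i$ and column $i$ are positive. Let $w+h^{(i)}$ be its unique null vector with $\mathbf 1^\top h^{(i)}=0$. Then $h^{(i)}$ is independent of $Z^{(i)}$.

### B.1 Concentration

The matrix $Q_I$ is supported on $I\times I$, has norm at most $C/d$, and is nonzero with probability at most $p$. So both $\sum_I\mathbb EQ_IQ_I^\top$ and $\sum_I\mathbb EQ_I^\top Q_I$ have norm at most $C/d$. For fixed $v$, we also have $\|Q_Iv\|\le C\|v\|_\infty/d$ and $\sum_{I\ni i}\mathbb E\|Q_Iv\|^2\le C\|v\|_\infty^2/d$. The matrix Bernstein inequality yields
$$\|Z\|\le C\varepsilon,\qquad\|Z^{(i)}\|\le C\varepsilon,\qquad\|Z^{(i)}h^{(i)}\|\le C\varepsilon\|h^{(i)}\|_\infty.\tag{6}$$

The same inequality shows that every degree is at most $2d$. Condition on such a graph. Then $Z^{(i)}w$ is a sum of at most $2dL$ independent centered vectors of norm at most $C/(dL)$. For a deterministic vector $z$, each sample on $I$ contributes to $\langle z,\xi\rangle$ a centered term bounded by $C\|z_I\|/(dL)$. The squares of these bounds sum to at most $C\|z\|^2/(dL)$. Therefore
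$$|\xi_i|\le\|Z^{(i)}w\|\le C\tau,\qquad|\langle z,\xi\rangle|\le C\tau\|z\|.\tag{7}$$

Next, $dL\operatorname{Var}(\xi_i\mid\mathcal G)$ has mean $V_i$. It is a sum over $I\ni i$ of independent terms, each at most $C/d$ and nonzero with probability at most $p$. So it is within $C\varepsilon$ of $V_i$. Since $a_i=\sum_{j\ne i}\mathbb Ey_{ji}\ge1/(2A)$, the second claim in (5) follows.

We use these bounds for all $i$ and for $n$ vectors $z$. Each fails with probability at most $n^{-10}$, so all hold with probability at least $1-n^{-8}$. We work on this event.

### B.2 Conditioning of $Q$

By consistency, $-\bar Q\operatorname{diag}(w)$ is the Laplacian of a complete graph with edge weights at least $1/(A^2n)$. Its nonzero eigenvalues are therefore at least $A^{-2}$.

Let $v\perp\mathbf 1$, and write $v=\operatorname{diag}(w)g+tw$ with $g\perp\mathbf 1$. Then $t=-\langle w,g\rangle/\sum_jw_j$. Since $\|w\|^2\le\sum_jw_j$, we get $\|v\|\le2\|g\|$. Combining this with (6),
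$$\|v\|\le2A^2\|\bar Qv\|\quad\text{and}\quad\|v\|\le4A^2\|Qv\|\qquad\text{for all }v\perp\mathbf 1.\tag{8}$$
Thus $\hat w$ is unique. The error $h:=\hat w-w$ satisfies $Qh=-\xi$, so $\|h\|\le C\sqrt n\,\tau$.

### B.3 The stationarity equation

Let $u_i$ be row $i$ of $\bar Q$ with its diagonal entry $-a_i$ replaced by zero. Row $i$ of $Qh=-\xi$ reads
$$a_ih_i-\xi_i=(Zh)_i+\langle u_i,h\rangle.$$

For the first term, note that $Q(h-h^{(i)})=-Z^{(i)}(w+h^{(i)})$. By (6)–(8),
$$\|h-h^{(i)}\|\le C\tau+C\varepsilon\|h^{(i)}\|_\infty\le C\tau+C\varepsilon\big(\|h\|_\infty+\|h-h^{(i)}\|\big).$$
So both $\|h-h^{(i)}\|$ and $\|h^{(i)}\|_\infty$ are at most $C(\tau+\|h\|_\infty)$. Hence
$$|(Zh)_i|\le\|Z^{(i)}h^{(i)}\|+\|Z^{(i)}\|\,\|h-h^{(i)}\|\le C\varepsilon(\tau+\|h\|_\infty).\tag{9}$$

For the second term, the entries of $u_i$ are at most $C/n$. By (8), $\bar Q$ is invertible on $\mathbf 1^\perp$, and $h=-\bar Q^{-1}(\xi+Zh)$. So $\langle u_i,h\rangle=\langle z_i,\xi+Zh\rangle$ for a deterministic $z_i$ with $\|z_i\|\le C/\sqrt n$. By (6) and (7),
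$$|\langle u_i,h\rangle|\le\frac{C\tau}{\sqrt n}+\frac C{\sqrt n}\|Z\|\,\|h\|\le C\varepsilon\tau.\tag{10}$$

Thus $|h_i-\xi_i/a_i|\le C\varepsilon(\tau+\|h\|_\infty)$ for all $i$. Together with (7), this gives $\|h\|_\infty\le C\tau$, and then the first claim in (5). ∎

## C Proof of Theorem 4

**Outline:** We split $V_i$ into the part due to the ordering and the part due to the breaking. The first is controlled through full breaking, and the second is computed directly.

> **Proof dependencies:** cycle and tree ⟵ (11)–(13); power law ⟵ (13)–(15).

Fix $i$, put $v=w_i\le1$, and drop the index $i$. Let $R$ be the position of $i$. Sums over $j,j'$ run over its random opponents. Let
$$W:=\mathbb E\sum_jw_j\in\left[\frac{M-1}\kappa,\,M-1\right],$$
so that $W\ge1/2$. The opponents are sampled without replacement, so
$$\mathbb E\sum_{j\ne j'}w_jw_{j'}\le W^2.\tag{11}$$

Put $D_j:=w_j\mathbb 1\{i\succ j\}-v\mathbb 1\{j\succ i\}$. Given the opponents and $T_i$, the $D_j$ are independent, with means $(v+w_j)e^{-w_jT_i}-v$. Given only the opponents, direct integration shows that
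$$\mathbb ED_j^2=vw_j,\qquad\mathbb ED_jD_{j'}=\frac{vw_jw_{j'}}{v+w_j+w_{j'}}\le w_jw_{j'}\quad(j\ne j').\tag{12}$$
With (11), this gives
$$\mathbb E\Big(\sum_jD_j\Big)^2\le W+W^2.\tag{13}$$

### C.1 Cycle

Let $m=W/(M-1)\ge1/\kappa$. Here $U$ is the sum of $D_j$ over two uniformly chosen opponents, so $V\le4m$ by (12). Also $a=2\,\mathbb E[w_j/(v+w_j)]\ge m$. Hence $\gamma\le4\kappa$.

### C.2 Tree

Here $\ell=R-1$, so $a=\mathbb E\sum_jw_j/(v+w_j)\ge W/2$. Given $\sigma$, the mean of $U$ is $\sum_jD_j$. Each position $s>R$ selects $R$ independently with probability $1/(s-1)$, so
$$\operatorname{Var}(U\mid\sigma)=\sum_{s>R}(s-2)w_{\sigma(s)}^2\le\sum_{j\ne j'}w_j^2\,\mathbb 1\{j'\succ j\}.$$
Given the opponents, the right side has mean
$$\sum_{j\ne j'}\frac{w_j^2w_{j'}}{w_j+w_{j'}}=\frac12\sum_{j\ne j'}w_jw_{j'}.$$
By (11) and (13), $V\le W+\frac32W^2$. Therefore $\gamma\le4/W+6\le14$.

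### C.3 Power law

The $q_r$ in (4) lie in $(0,1)$ and are nonincreasing. Write $S_k:=\sum_{r\le k}q_r$. Since $(M-1)/k_0\le\kappa$, comparison with an integral and (1) give
$$3S_{M-1}\le\rho^{-1}+2\rho^{-3/2}\kappa^{(1+1/\rho)/2}\le3\beta.$$
The expected number of kept pairs is at most $MS_{M-1}\le\beta M$.

Now set $k:=\lceil W\rceil$, so that $k_0\le k\le M-1$ and $W\le k\le2W$.

*Bound on $a$.* Let $Y$ count the opponents with $T_j<vT_i$. Then $Y\le R-1$, and $vT_i$ is a standard exponential variable. Hence $W/2\le\mathbb EY\le W$. Using $1-e^{-x}\le x$ and (11), we also have $\mathbb EY(Y-1)\le2W^2$, so $\mathbb EY^2\le3kW$.

The inequality $\min(Y,k)\ge Y/3-Y^2/(36k)$ now gives $\mathbb E\min(Y,k)\ge W/12\ge k/24$. Since $S$ is increasing and concave, with $S_0=0$,
$$a=\mathbb ES_{R-1}\ge\frac{S_k}k\,\mathbb E\min(Y,k)\ge\frac{S_k}{24}.\tag{14}$$

*Bound on $V$.* Let $W_r$ be the total score of the opponents outside the first $r-1$ positions, and put $q_M=0$. Then
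$$\mathbb E[U\mid\sigma]=q_RW_R-vS_{R-1}=\sum_{r<M}q_r\zeta_r,\qquad\zeta_r:=W_r\mathbb 1\{R=r\}-v\mathbb 1\{R>r\}.$$
Condition on the opponents and the first $r-1$ positions. If $R\ge r$, then $R=r$ with probability $v/(v+W_r)$. So the $\zeta_r$ are martingale differences, and
$$\mathbb E\zeta_r^2=v\,\mathbb E\big[W_r\mathbb 1\{R\ge r\}\big]\le W\le k.$$
Moreover $\sum_r\zeta_r=\sum_jD_j$, so $\sum_r\mathbb E\zeta_r^2\le2k^2$ by (13). Splitting the sum at $k$,
$$\sum_rq_r^2\,\mathbb E\zeta_r^2\le k\sum_{r\le k}q_r^2+2k^2q_k^2\le3k\sum_{r\le k}q_r^2.$$
Pairs are kept independently and scores are at most one, so $\operatorname{Var}(U\mid\sigma)\le q_RW_R+S_{R-1}$. Since $\mathbb EU=0$, this bound has mean $(v+1)a\le2a$. Thus
$$V\le2a+3k\sum_{r\le k}q_r^2.\tag{15}$$

*Conclusion.* Put $x=k/k_0\ge1$. From (4),
$$3S_k\ge\frac1\rho,\qquad3S_k\ge3kq_k\ge\rho^{-3/2}x^{(1+1/\rho)/2},$$
$$9k\sum_{r\le k}q_r^2\le x\left(\rho^{-2}+\rho^{-3}\int_1^xu^{-1+1/\rho}du\right)=\rho^{-2}x^{1+1/\rho}.$$
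So $k\sum_{r\le k}q_r^2\le\rho S_k^2$. By (14) and (15), $\gamma\le48/S_k+3\cdot24^2\rho\le1872\rho$. ∎

## D Proof of Theorem 1

**Outline:** Lemma 2 supplies a score ratio $B$ at which the breaking is inefficient. We place about $\sqrt n$ items just below the top $K$ and give all the remaining items score $1/B$. With high probability, one of the former overtakes item 1.

> **Proof dependencies:** Lemma 2 ⟵ (16)–(19), Hilbert's inequality. Part (a) ⟵ Lemma 2, Theorem 3, Kolmogorov's lower bound. Part (b) ⟵ Lemma 2, central limit theorem.

### D.1 Proof of Lemma 2

Rescale time so that the opponents' clocks have rate $1$. The clock $T$ of the distinguished item then has rate $B$. Integrals without limits are over $(0,\infty)$.

*A Laplace representation.* Let $f_r$ be the density of the $r$-th smallest opponent clock. Define
$$\lambda:=\sum_rq_rf_r,\qquad\Lambda(x):=\int_0^x\lambda,\qquad F(B):=\int\lambda(x)^2e^{-Bx}dx.$$
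The bounded functions $\lambda$ and $\Lambda$ do not depend on $B$.

The density $f_r(x)$ equals $M-r$ times the probability that exactly $r-1$ opponent clocks are below $x$. So, given $T=x$, the item's wins have expected total weight $\lambda(x)$. Its losses have expected total weight $\Lambda(x)$. Thus
$$\mathbb E[U\mid T=x]=\lambda(x)/B-\Lambda(x).$$
Integrating by parts and using $\int(B\Lambda^2-2\lambda\Lambda)e^{-Bx}dx=0$, we obtain
$$a(B)=\int\lambda e^{-Bx}dx,\qquad V(B)\ge\int\Big(\frac\lambda B-\Lambda\Big)^2Be^{-Bx}dx=\frac{F(B)}B.\tag{16}$$

*Losses must be recorded.* A further integration by parts gives
$$\mathbb E[U\cdot BT]=\int Bx\,(\Lambda e^{-Bx})'dx=-a(B).$$
Since $U\ge0$ when $\ell=0$, it follows that $a(B)\le\mathbb E\big[|U|\,BT\,\mathbb 1\{\ell>0\}\big]$. By Cauchy-Schwarz,
$$1/\gamma(B)\le\mathbb E\big[(BT)^2\,\mathbb 1\{\ell>0\}\big].\tag{17}$$

*Oblivious breakings.* Each pair is kept with probability at most $2\beta/(M-1)$. On average, at most $(M-1)x$ opponent clocks are below $x$. Hence $\mathbb P(\ell>0\mid T=x)\le2\beta x$. At $B=\kappa$, (17) gives $1/\gamma(\kappa)\le12\beta/\kappa$, as claimed.

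*Weights in $[1,\nu]$.* Put $b:=\nu\beta$ and $\eta:=\min_{1\le B\le\kappa}1/\gamma(B)>0$. At $B=1$ the items are exchangeable, so $Ma(1)$ is the expected total weight kept. Thus $a(1)\le b$.

Nonzero weights are at least one, so $\mathbb P(\ell>0\mid T=x)\le\Lambda(x)$. Substituting in (17) and exchanging integrals gives, for $1\le B\le\kappa$,
$$\eta\le\int\lambda(x)\big((Bx)^2+2Bx+2\big)e^{-Bx}dx.\tag{18}$$
We record four consequences.

1. By Cauchy-Schwarz and (16), $a(B)^2\le F(B)/B\le V(B)$. So $\eta\le1$.
2. Take $B=2$ in (18) and use $4x^2+4x+2\le8e^x$. This gives $\eta\le8a(1)\le8b$.
3. Take $B=\kappa$ in (18) and apply Cauchy-Schwarz. Since $\int(t^2+2t+2)^2e^{-t}dt=76$, we get $F(\kappa)\ge\kappa\eta^2/76$.
4. By (16) at $B=1$, $F(1)\le V(1)\le b^2/\eta$.

We link the last two by proving
$$F(1)\ge e^{-1}\kappa^{\theta}F(\kappa),\qquad\theta:=\eta/\pi.\tag{19}$$
The function $F$ is decreasing, so (19) is immediate if $\kappa^\theta\le e$. Suppose that $\kappa^\theta>e$.

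For $B\in[1,\kappa]$ let $G(B):=\int_B^\kappa F(s)\,ds/s$. By (16), $\eta F(s)/s\le a(s)^2$ on $[1,\kappa]$. Hilbert's inequality, applied to $\lambda(x)e^{-Bx}$, gives
$$\eta G(B)\le\int_B^\infty a(s)^2ds=\iint\frac{\lambda(x)\lambda(x')e^{-B(x+x')}}{x+x'}dx\,dx'\le\pi F(2B)\le\pi F(B).$$
Thus $\theta G(B)\le F(B)=-BG'(B)$, so $B^\theta G(B)$ is nonincreasing. At $B_*:=\kappa e^{-1/\theta}>1$, monotonicity of $F$ gives $G(B_*)\ge F(\kappa)/\theta$. Therefore
$$F(1)\ge\theta G(1)\ge\theta B_*^\theta G(B_*)\ge e^{-1}\kappa^\theta F(\kappa),$$
which is (19).

Items 3 and 4 and (19) give
$$\frac{b^2}{\eta^3}\ge\frac{\kappa^{1+\eta/\pi}}{76e}.$$
Let $t=8/\eta$. Since $76e<8^3$ and $\pi<8$, we have $b^2t^3\ge\kappa^{1+1/t}$. Items 1 and 2 give $t\ge\max(1,1/b)$. So $\rho(\kappa,b)\le8/\eta$, which says that $\max_{1\le B\le\kappa}\gamma(B)\ge\Gamma/8$. By continuity, some $B\in(1,\kappa]$ has $\gamma(B)\ge\Gamma/12$. ∎

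### D.2 The hard instance

Fix $B$ from Lemma 2, and write $a,V,\gamma$ for $a(B),V(B),\gamma(B)$. From now on, implied constants may depend on $M$, $\kappa$ and the breaking.

Give score $1$ to the first $K$ items. Give score $1-\Delta$ to the next $\lceil\sqrt n\rceil$ items, which we call *decoys*. Give score $1/B$ to the rest. Let $H$ consist of the top $K$ items and the decoys, so $|H|=\Theta(\sqrt n)$. Condition (2) implies
$$\Delta\le\tfrac12\sqrt\gamma\,\tau.\tag{20}$$
In both parts of the theorem $\tau\to0$. So eventually $1-\Delta>1/B$, and the gap is $\Delta$.

### D.3 Proof of part (a)

Some $q_r$ is positive, and every ordering has probability at least $(\kappa M)^{-M}$. Hence Theorem 3 applies with a fixed $A$, and $\varepsilon\to0$. A random $M$-set containing $i\in H$ meets $H$ again with probability $o(1)$. Since also $\Delta\to0$, we have $a_i\to a$ and $\gamma_i\to\gamma$ uniformly over $i\in H$.

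For a decoy $i$, write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i''$ collects the hyperedges that contain another decoy. The number of these hyperedges is binomial with mean $O(d/\sqrt n)$. As $\log n=o(d)$, it is $o(d)$ for all decoys with probability tending to one. Condition on a graph with this property that also satisfies the variance bound in (5). Bernstein's inequality gives $\max_i|\xi_i''|=o_P(\tau)$.

The variables $\xi_i'/a_i$ use disjoint sets of samples, so they are independent. Each has variance $(\gamma+o(1))/(dL)$ and independent centered summands of size $O(1/(dL))$. Kolmogorov's lower bound with $x=\sqrt{(\log n)/2}$ gives
$$\mathbb P\Big(\xi_i'/a_i\ge\big(\sqrt{\gamma/2}-o(1)\big)\tau\ \Big|\ \mathcal G\Big)\ge n^{-1/4-o(1)}.$$
There are at least $\sqrt n$ decoys, so this event occurs for some decoy $i$ with probability tending to one. Meanwhile $\xi_1/a_1=o_P(\tau)$ by Chebyshev's inequality. By (5) and (20), that decoy satisfies
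$$\hat w_i-\hat w_1\ge\big(2^{-1/2}-2^{-1}-o_P(1)\big)\sqrt\gamma\,\tau.$$
So it is ranked above item 1 with probability tending to one, and $P_e\to1$. ∎

### D.4 Proof of part (b)

Let $p=1$. We first fix $n$ and let $L\to\infty$, with any gaps $\Delta$ satisfying (20).

*A Gaussian limit.* Let $w^0$ equal $1$ on $H$ and $1/B$ elsewhere. Put $s=\sum_jw_j^0$, and let $\bar y$ be the mean of $y$ under $w^0$. It has positive entries and satisfies $\bar y_{jk}w^0_k=\bar y_{kj}w^0_j$.

The array $y$ is an average of $L$ bounded i.i.d. arrays, whose law converges to the one under $w^0$. Also $\mathbb Ey-\bar y=O(\Delta)=O(L^{-1/2})$. By the central limit theorem and differentiability of $\psi$ at $\bar y$,
$$s\sqrt{dL}\,\big(\psi(y)-\psi(\mathbb Ey)\big)$$
converges in law to a centered Gaussian vector $g$. Consistency and regularity give $\psi(\mathbb Ey)=w/\sum_jw_j$.

Since $\psi$ commutes with relabelling, the coordinates of $g$ in $H$ are exchangeable. Their differences therefore have the law of the differences of independent $\mathcal N(0,\omega^2)$ variables, where $2\omega^2=\operatorname{Var}(g_1-g_2)$. Success requires $\psi_1(y)\ge\psi_i(y)$ for every decoy $i$. So by (20),
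$$\limsup_{L\to\infty}(1-P_e)\le\mathbb P\Big(\max_{i\text{ decoy}}(g_i-g_1)\le\tfrac12\sqrt{\gamma\log n}\Big).\tag{21}$$
The maximum of $\lceil\sqrt n\rceil$ independent standard normal variables is $(1+o_P(1))\sqrt{\log n}$. It therefore suffices to show that $\omega^2\ge(1-o(1))\gamma$ as $n\to\infty$, uniformly over regular solvers.

*The derivative of a regular solver.* Let $\Phi$ be the derivative of $s(\psi_1-\psi_2)$ at $\bar y$. For an array $z$, put $e_{jk}(z):=z_{jk}w_k^0-z_{kj}w_j^0$. If every $e_{jk}(z)$ vanishes, then $\psi(\bar y+tz)$ is constant for small $t$. So $\Phi$ is a linear combination of the linearly independent forms $e_{jk}$, $j<k$.

Moreover, $\Phi$ changes sign when items 1 and 2 are swapped. It is invariant under permutations within $H\setminus\{1,2\}$ and within $[n]\setminus H$. Hence, for some $\alpha,\alpha',\alpha''$,
$$\Phi=\alpha\sum_{j\notin H}(e_{1j}-e_{2j})+\alpha'\sum_{j\in H\setminus\{1,2\}}(e_{1j}-e_{2j})+\alpha''e_{12}.$$

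Take $z_{1j}=\bar y_{1j}$ for all $j\ne1$, with all other entries zero. Then $\bar y+tz$ has the exact score ratios of $w^0$ with its first coordinate changed to $1+t$. Thus $\Phi(z)=1$. Since $e_{1j}(z)=\bar y_{j1}=O(1/n)$ and $\sum_{j\notin H}\bar y_{j1}=a+o(1)$, we get
$$1=\alpha\,(a+o(1))+O\big(|\alpha'|/\sqrt n+|\alpha''|/n\big).\tag{22}$$

*The variance.* Let $y^I$ be the array of weights from one sample on $I$ under $w^0$. Consistency gives $\mathbb E\Phi(y^I)=0$, so
$$2\omega^2=\frac1d\sum_I\mathbb E\,\Phi(y^I)^2.$$
We may assume $\omega^2\le\gamma$, since otherwise we are done. Consider three types of sets $I$.

1. There are $(2-o(1))d$ sets with $I\cap H=\{1\}$ or $\{2\}$. Each contributes $\alpha^2V$. So $\omega^2\ge(1-o(1))\alpha^2V$, and in particular $\alpha=O(1)$.
2. There are $\Theta(d/\sqrt n)$ sets with $I\cap H=\{1,j\}$ for some $j\notin\{1,2\}$. On these, $\Phi(y^I)=\alpha'e_{1j}(y^I)+O(1)$, and $\mathbb Ee_{1j}(y^I)^2$ is a positive constant. So $\alpha'=O(n^{1/4})$.
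3. There are $\Theta(d/n)$ sets with $I\cap H=\{1,2\}$. The same argument gives $\alpha''=O(\sqrt n)$.

By (22), $\alpha=(1+o(1))/a$. The first type then gives $\omega^2\ge(1-o(1))V/a^2=(1-o(1))\gamma$. None of these estimates depends on $\psi$. Hence the right side of (21) is below $\delta/2$ for all $n\ge n_0$ and all regular solvers. ∎

## E Appendix

### E.1 Proof of Lemma 1

Suppose $\mathbb EX_{rs}=q_r$. Condition on the first $r-1$ positions, with neither $i$ nor $j$ among them. Items $i$ and $j$ take position $r$ with probabilities in the ratio $w_i:w_j$. In either case the pair receives expected weight $q_r$. Summing over $r$ proves consistency.

Conversely, fix $r<s$ and let $t\to\infty$. Give score $t^3$ to $r-1$ items, $t^2$ to item $i$, $t$ to $s-r-1$ items, $1$ to item $j$, and $1/t$ to the rest. With probability tending to one, $i$ and $j$ take positions $r$ and $s$. So $\mu_{ij}w_j\to\mathbb EX_{rs}$.

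The event $j\succ i$ has probability $1/(1+t^2)$. Given this event, $T_j$ and $T_i-T_j$ are exponential with rates $1+t^2$ and $t^2$. So $j$ and $i$ take positions $r$ and $r+1$ with conditional probability tending to one. Thus $\mu_{ji}w_i\to\mathbb EX_{r,r+1}$, and consistency gives $\mathbb EX_{rs}=\mathbb EX_{r,r+1}$. ∎

### E.2 Bernstein inequalities

Let $Y_k$ be independent centered random matrices with both dimensions at most $n$ and $\|Y_k\|\le R$. Let $s^2$ bound both $\|\sum_k\mathbb EY_kY_k^\top\|$ and $\|\sum_k\mathbb EY_k^\top Y_k\|$. By [16], with probability at least $1-n^{-10}$,
$$\Big\|\sum_kY_k\Big\|\le c'\big(s\sqrt{\log n}+R\log n\big),$$
where $c'$ is numerical. For vectors one may take $s^2=\sum_k\mathbb E\|Y_k\|^2$. For scalars, $|\sum_kY_k|\le s\sqrt{6\log n}+2R\log n$ with probability at least $1-2n^{-3}$.

### E.3 Kolmogorov's lower bound

Let $Y_k$ be independent centered real random variables with $|Y_k|\le R$ and total variance $s^2$. If $x\to\infty$ and $xR/s\to0$, then by [17, Theorem 5.2.2],
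$$\mathbb P\Big(\sum_kY_k>xs\Big)\ge\exp\big(-(1+o(1))x^2/2\big).$$

### E.4 Hilbert's inequality

For nonnegative $f\in L^2(0,\infty)$, by [18, Theorem 316],
$$\int_0^\infty\!\!\int_0^\infty\frac{f(x)f(x')}{x+x'}\,dx\,dx'\le\pi\int_0^\infty f(x)^2dx.$$
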